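# Model Selection Consistency of the Variational Bayes Criterion Using Convexity and Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and complete proof of the main theorem of Zens and Steel (2025), that their variational Bayes criterion selects the true latent variable model with probability tending to one. After a quadratic is added, the log-likelihood ratio is convex on a small cube. It is therefore bounded by its values at the corners, where Markov's inequality applies. Two midpoint inequalities then cover the true model and all of its competitors. The proof uses no maximum likelihood estimator, score, Fisher information, central limit theorem or uniform law of large numbers. The only regularity it needs from the likelihood is a one-sided curvature bound, which holds in latent Gaussian regression for every link.

## 1 Introduction

Probit, tobit and many count data regressions can be written in terms of an unobserved response
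$$
z_i=\alpha+x_i^\top\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2), \tag{1}
$$
and a link $p(y_i\mid z_i)$ that generates the observation $y_i$. Bayesian variable selection in these models requires integrated likelihoods that are rarely available in closed form. Zens and Steel (2025) replace them by a *variational Bayes criterion* (VBC). Their Proposition 1, which is stated for general latent variable models, says that minimizing the VBC is consistent for model selection.

Their conditions quickly reduce the VBC to the form of the BIC (Schwarz 1978), with the likelihood evaluated at a variational mean. The remaining work is to control the likelihood at this data-dependent point, and it is usually divided into three tasks. First, the true model must lose little through the estimation of its parameter. Second, a larger model must gain less than its extra penalty. Third, a wrong model must not make up its deficit in fit.

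In this article, one elementary lemma performs all three tasks. It starts from the fact that a likelihood ratio at a *non-random* parameter has expectation at most one, whether or not the model is correct. Convexity carries the resulting bound from the corners of a cube to every point inside it, including a data-dependent one.

Sec. 2 states the theorem and compares the argument with earlier ones. Sec. 3 shows that most of the conditions can be removed in the regression setting (1), and Sec. 4 concludes. The proofs are collected in the supplementary material, where Lemma 1 and Sec. S1.1 make up the whole proof of the theorem.

## 2 Variational Approximations of the Integrated Likelihood

Let $\mathcal M_0,\dots,\mathcal M_K$ be finitely many models for independent observations $y=(y_1,\dots,y_n)$. Model $\mathcal M_k$ has a parameter $\theta_k\in\Theta_k\subset\mathbb R^{d_k}$, latent data $z$ and joint density $p(y\mid z)\,p(z\mid\theta_k)\,p(\theta_k)$. The latent data need not be Gaussian. Let $q_k(z)\,q_k(\theta_k)$ be a variational posterior with means $\hat z_k$ and $\hat\theta_k$. The criterion is
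$$
\mathrm{VBC}_k=-2\log\frac{p(y\mid\hat z_k)\,p(\hat z_k\mid\hat\theta_k)\,p(\hat\theta_k)}{q_k(\hat z_k)\,q_k(\hat\theta_k)}. \tag{2}
$$

Probabilities and expectations refer to the data-generating density $p_*$. We write $S_n\le T_n+O_p(1)$ if the positive part of $S_n-T_n$ is bounded in probability. The log-likelihood ratio of $\mathcal M_k$, with $z$ integrated out, is
$$
\Lambda_k(\theta)=\log\frac{p(y\mid\theta,\mathcal M_k)}{p_*(y)}.
$$
For non-random $\theta$ we have $\mathbb E\,e^{\Lambda_k(\theta)}\le\int p(y\mid\theta,\mathcal M_k)\,dy=1$. Markov's inequality therefore gives, for all $n$ and $t$,
$$
\Pr\{\Lambda_k(\theta)>t\}\le e^{-t}. \tag{3}
$$

### 2.1 Conditions and Model Selection Consistency

Zens and Steel state five conditions, partly in words, in terms of a limiting parameter $\theta_k^*$ for each model. We keep their numbering and make the conditions explicit.

**Condition (i)** consists of the standard regularity conditions of van der Vaart (1998, Ch. 5). We use only the following part. On a ball $U_k\subset\Theta_k$ around $\theta_k^*$, each $\log p(y_i\mid\theta,\mathcal M_k)$ is twice continuously differentiable, and
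$$
H_{ki}=\sup_{\theta\in U_k}\|\nabla^2\log p(y_i\mid\theta,\mathcal M_k)\|
$$
has expectation bounded uniformly in $i$ and $n$. The usual integrable Hessian at $\theta_k^*$ and dominated third derivatives imply this.

**Conditions (ii)–(iv)** say that $q_k(\theta_k)$ approaches a Gaussian density, is centered on $\theta_k^*$, and contracts at rate $n^{-1/2}$. Precisely, under $q_k$ the density of $\sqrt n(\theta_k-c_k)$ converges in probability, uniformly on bounded sets, to a nonsingular $\mathcal N(0,\Omega_k)$ density, and its covariance matrix converges in probability to $\Omega_k$. We allow any center $c_k=\theta_k^*+O_p(n^{-1/2})$. This covers both $c_k=\theta_k^*$ and the random centers of Bernstein–von Mises theorems.

**Condition (v)** asks that $p(y\mid\hat z_k)\,p(\hat z_k\mid\hat\theta_k)/q_k(\hat z_k)$ agree asymptotically with $p(y\mid\hat\theta_k)$. We only need the logarithms of the two quantities to differ by $o_p(\log n)$.

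Two conventions of the original proof are also in force. The first is that the prior contributes a bounded term, $\log p(\hat\theta_k)=O_p(1)$. The second is that the true model $\mathcal M_{k^*}$ is identified, in the sense that each competitor is larger or fits worse:

**(T)** We have $p(\cdot\mid\theta_{k^*}^*,\mathcal M_{k^*})=p_*$. For each $k\ne k^*$, either $d_k>d_{k^*}$ or $\Lambda_k(\theta_k^*)/\log n\to-\infty$ in probability.

The second alternative is weaker than the customary likelihood deficit of order $n$, and it involves no estimator. To check it, let $\rho_i$ be the Hellinger affinity between the true law of $y_i$ and its law under $\theta_k^*$. Then $\mathbb E\,e^{\Lambda_k(\theta_k^*)/2}=\prod_i\rho_i$, so Markov's inequality gives
$$
\Lambda_k(\theta_k^*)\le-2\sum_{i=1}^n(1-\rho_i)+O_p(1). \tag{4}
$$
For identically distributed observations, the second alternative thus holds as soon as the two laws differ. Fixed regression designs are treated in Sec. 3.

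**Proposition 1 (Consistency of the VBC; Zens and Steel 2025).** *Under conditions (i)–(v), every model satisfies*
$$
\mathrm{VBC}_k-\mathrm{VBC}_{k^*}\ \ge\ -\Lambda_k(\theta_k^*)+(d_k-d_{k^*})\log n+o_p(\log n), \tag{5}
$$
*and consequently*
$$
\Pr\Big\{\arg\min_k\mathrm{VBC}_k=k^*\Big\}\longrightarrow1 .
$$

*Proof.* See Sec. S1.1. ∎

The proof uses condition (i) only through the following consequence, under which the result holds even for dependent observations:

**(i′)** For some random $C_k\ge0$ with $C_k=O_p(1)$, the function $\Lambda_k(\theta)+nC_k\|\theta-\theta_k^*\|^2$ is almost surely finite and convex on a fixed ball around $\theta_k^*$.

### 2.2 Related Literature

Zens and Steel (2025) derive the BIC form of (2), and we follow them in that step. They then appeal to the usual BIC argument, distinguishing underspecified, overspecified and non-nested models. The orders of the likelihood ratios are asserted there rather than derived. The revision by Zens, Steel and Szabó (2026) restates the proposition under different hypotheses. These include a local gradient bound and, for models nesting the true one, the boundedness of the log-likelihood ratio itself. Verification is delegated to six supplementary lemmas for links that confine $z_i$ to an interval. Here that boundedness is the case $\Lambda_k(\theta_k^*)=0$ of Lemma 1.

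Complete consistency proofs for BIC-type criteria rest on asymptotic normality (Sin and White 1996), empirical processes (Baudry 2015) or the asymptotics of stochastic programs (Nguyen 2023). Zhang and Yang (2024) treat the evidence lower bound by way of a variational Bernstein–von Mises theorem. These works also have to analyze the estimator, whose rate is a hypothesis of Proposition 1.

Given that rate, the shortest route we know expands the log-likelihood to second order and bounds the score by Chebyshev's inequality; see, for instance, Appendix A.2 of the arXiv version of Wasserman et al. (2020). Besides control of the second-order term, this route requires showing that the score has mean zero and variance of order $n$. For wrong models it also requires a gradient bound or the Kullback–Leibler optimality of $\theta_k^*$. Lemma 1 keeps one side of the second-order bound and needs none of the other ingredients.

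Our tools are classical. Bounding a convex function above by its corner values and below by reflection is the textbook proof of its local boundedness (Roberts and Varberg 1973). Pollard (1991) and Hjort and Pollard (1993) use convexity to pass from pointwise to uniform statements in asymptotic statistics. In their likelihood applications the log-likelihood is concave, whereas (i′) bounds its curvature from the opposite side. Inequality (3) is also the basis of universal inference (Wasserman et al. 2020). We are not aware of an earlier proof of selection consistency that combines these tools as Lemma 1 does.

## 3 Illustrations for Latent Gaussian Regression

### 3.1 Illustration 1: Arbitrary Links

Under $\mathcal M_k$, let $z\sim\mathcal N(\alpha\iota+X_k\beta,\sigma^2I_n)$. Here $\iota$ is a vector of ones and $X_k$ consists of $p_k$ linearly independent columns of a centered, non-random design $X$ with $X^\top X/n$ bounded. The variance may be fixed or unknown, and its value in $\theta_k^*$ is positive. The link may be deterministic or stochastic, provided that it does not involve $\theta_k$.

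**Proposition 2 (Regularity is automatic).** *In this setting, Proposition 1 holds for every link without condition (i).*

*Proof.* See Sec. S1.2. ∎

The reason is that the log-likelihood of an incompletely observed exponential family is a difference of two convex functions (Sundberg 1974; Dempster et al. 1977). The subtracted function does not depend on the link. No derivative or moment of a probit, tobit or count likelihood has to be computed.

### 3.2 Illustration 2: Exact Coordinate Ascent Updates

Zens and Steel use the priors $p(\alpha,\sigma^2)\propto\sigma^{-2}$ and $\beta\mid\sigma^2\sim\mathcal N(0,n\sigma^2(X_k^\top X_k)^{-1})$. A fixed point of their coordinate ascent algorithm, with $q(z)$ unrestricted, has the form
$$
\begin{gathered}
q(\alpha)=\mathcal N(\mu_\alpha,\xi/n),\qquad q(\beta)=\mathcal N\big(\mu_\beta,\tfrac{n}{n+1}\,\xi\,(X_k^\top X_k)^{-1}\big),\\
q(\sigma^2)=\mathcal{IG}(a,b),\qquad q(z)\propto p(y\mid z)\,p(z\mid\tilde\theta).
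\end{gathered} \tag{6}
$$
Here $a=(n+p_k)/2$, $\xi=b/a$ and $\tilde\theta=(\mu_\alpha,\mu_\beta,\xi)$, while $2b$ equals $\|\hat z-\mu_\alpha\iota-X_k\mu_\beta\|^2$ plus nonnegative terms. If $\sigma^2$ is fixed, then $\xi=\sigma^2$ and $q(\sigma^2)$ is absent. If $z_i$ is observed exactly, it is set to $y_i$ and the factors $p(y_i\mid z_i)$ and $q(z_i)$ are omitted. We assume $0<q(\hat z)<\infty$, so that (2) is defined.

**Proposition 3 (Root-$n$ means suffice).** *Suppose that each $q_k$ has the form (6), that $\hat\theta_k-\theta_k^*=O_p(n^{-1/2})$ for each $k$, and that (T) holds. Then the conclusions of Proposition 1 hold for every link.*

*Proof.* See Sec. S1.3. ∎

This treats together the probit, tobit and rounded-count (STAR) models of Zens and Steel (2025, Propositions 6, 8 and 10). The evaluation at $\tilde\theta$ in the proof follows Zens, Steel and Szabó (2026, Corollary 1), who obtain an exact penalized likelihood at this point for interval links.

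For these three links, the alternatives in (T) hold under the usual design conditions. Suppose that the covariates are bounded, that the eigenvalues of $X^\top X/n$ are bounded away from zero, and that $\mathcal M_{k^*}$ contains exactly the covariates with nonzero coefficients. A competitor that omits none of them is larger. If it omits one, the latent means under $\theta_k^*$ and under the truth are bounded, and their mean squared difference is bounded away from zero. They therefore differ by at least $\delta$ for at least $\delta n$ indices, for some $\delta>0$. The law of $y_i$ determines the latent mean and is continuous in it in total variation. By compactness, $\rho_i$ is bounded away from one at these indices, and (4) applies.

## 4 Discussion & Concluding Remarks

Once the variational means converge at the parametric rate, consistency of the VBC follows from a one-sided curvature bound and the fact that densities integrate to one. Lemma 1 makes no use of how the estimator was computed, so it applies equally to the BIC evaluated at any root-$n$ consistent estimator.

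As in the original theorem, the parametric rate is assumed and the collection of models is fixed. The bound (5) gives up a factor of two in the likelihood deficit of a wrong model, which does not affect consistency. We make no claim about the approximate variational Bayes scheme of Zens and Steel, or about restricted latent factors $q(z)$ for which condition (v) fails.

---

# SUPPLEMENTARY MATERIAL

## S1 Proofs

All three propositions rest on the following lemma, which does not distinguish between correct and wrong models.

**Lemma 1 (Midpoint bounds).** *Assume (i′). For any random point $\tilde\theta=\theta_k^*+O_p(n^{-1/2})$,*
$$
\Lambda_k(\tilde\theta)\le\tfrac12\Lambda_k(\theta_k^*)+O_p(1)
\qquad\text{and}\qquad
\Lambda_k(\theta_k^*)\le\tfrac12\Lambda_k(\tilde\theta)+O_p(1).
$$

*Proof.* Drop the index $k$, place the origin at $\theta^*$, and put $F(\theta)=\Lambda(\theta)+nC\|\theta\|^2$. Fix $R>0$. For large $n$, the function $F$ is convex on the cube $Q=[-2R/\sqrt n,\,2R/\sqrt n]^d$. Every point of $Q$ is a convex combination of the $2^d$ corners $v$, so
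$$
\sup_QF\ \le\ B:=\max\{0,\max_v\Lambda(v)\}+4dR^2C .
$$
The corners are non-random, so (3) gives $\Pr\{\max_v\Lambda(v)>t\}\le2^de^{-t}$. Hence $B=O_p(1)$.

On the event $\|\tilde\theta\|\le R/\sqrt n$, both $2\tilde\theta$ and $-\tilde\theta$ lie in $Q$. Now $\tilde\theta$ is the midpoint of $0$ and $2\tilde\theta$, and $0$ is the midpoint of $\tilde\theta$ and $-\tilde\theta$. Therefore
$$
F(\tilde\theta)\le\tfrac12F(0)+\tfrac12B,\qquad F(0)\le\tfrac12F(\tilde\theta)+\tfrac12B .
$$
Since $F(0)=\Lambda(0)$ and $\Lambda(\tilde\theta)\le F(\tilde\theta)\le\Lambda(\tilde\theta)+B$, both claims hold on this event with $B$ in place of $O_p(1)$. By the choice of $R$, its probability can be made arbitrarily close to one for all large $n$. ∎

### S1.1 Proposition 1: Consistency of the VBC

We first unpack the conditions. Under (i), the variable $C_k=n^{-1}\sum_iH_{ki}$ has bounded expectation and is thus $O_p(1)$. With this choice, the function in (i′) has a positive semidefinite Hessian on $U_k$, so (i′) holds.

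For (ii)–(iv), let $\hat u$ and $V$ be the mean and covariance matrix of $u=\sqrt n(\theta_k-c_k)$ under $q_k$. By Chebyshev's inequality, the ball $\|u-\hat u\|^2\le2\operatorname{tr}V$ has $q_k$-mass at least $1/2$. With probability tending to one, a large fixed ball around zero has mass greater than $1/2$, so the two balls meet. Hence $\hat u=O_p(1)$ and $q_k(\hat\theta_k)=n^{d_k/2}\{\phi(\hat u)+o_p(1)\}$, where $\phi$ is the $\mathcal N(0,\Omega_k)$ density. This gives
$$
\hat\theta_k=\theta_k^*+O_p(n^{-1/2}),\qquad \log q_k(\hat\theta_k)=\tfrac{d_k}{2}\log n+O_p(1).
$$

Inserting the last relation, condition (v) and the bounded prior term into (2) yields
$$
\mathrm{VBC}_k=-2\log p_*(y)-2\Lambda_k(\hat\theta_k)+d_k\log n+o_p(\log n). \tag{S1}
$$
The first bound of Lemma 1 gives $2\Lambda_k(\hat\theta_k)\le\Lambda_k(\theta_k^*)+O_p(1)$. As $\Lambda_{k^*}(\theta_{k^*}^*)=0$, the second gives $-\Lambda_{k^*}(\hat\theta_{k^*})\le O_p(1)$. Subtracting (S1) for $k^*$ from (S1) for $k$ proves (5).

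Finally, $\Lambda_k(\theta_k^*)\le O_p(1)$ by (3). For $k\ne k^*$, the right-hand side of (5) therefore tends to $+\infty$ in probability under either alternative in (T). A union bound over the finitely many models completes the proof. ∎

### S1.2 Proposition 2: Regularity is automatic

Put $W=(\iota,X_k)$ and use the natural parameter $\eta=(\gamma,\tau)$, where $\gamma=(\alpha,\beta)/\sigma^2$ and $\tau=1/\sigma^2$. If $\sigma^2$ is fixed, hold $\tau$ fixed. With $A(\eta)=\|W\gamma\|^2/(2n\tau)-\frac12\log\tau$, the Gaussian density of $z$ gives
$$
\Lambda_k(\eta)+nA(\eta)=\log\int\exp\big\{\gamma^\top W^\top z-\tfrac\tau2\|z\|^2\big\}\,p(y\mid z)\,dz+\text{const},
$$
where the constant is free of $\eta$. Exactly observed coordinates of $z$ are integrated against point masses. The exponent is linear in $\eta$, so the right-hand side is convex by Hölder's inequality.

Take a fixed closed cube in $\{\tau>0\}$ centered at the image $\eta^*$ of $\theta_k^*$. The integral is positive whenever $p_*(y)>0$. It is almost surely finite at the corners by (3), and hence on the whole cube. Since $W^\top W/n$ is bounded, the Hessian of $A$ is bounded on the cube uniformly in $n$. Thus $C\|\eta-\eta^*\|^2-A(\eta)$ is convex there for some constant $C$. Adding $n$ times this function to $\Lambda_k+nA$ proves (i′) in the coordinates $\eta$.

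The map $\theta\mapsto\eta$ is smooth near $\theta_k^*$ and so preserves the rate $O_p(n^{-1/2})$. The conclusion of Lemma 1 therefore holds, and this was the only use of (i) in Sec. S1.1. ∎

### S1.3 Proposition 3: Root-$n$ means suffice

Suppose that $\sigma^2$ is unknown. The mean $\hat\theta$ differs from $\tilde\theta$ only in its variance component $\hat\sigma^2=\xi a/(a-1)$. Hence $\tilde\theta=\theta_k^*+O_p(n^{-1/2})$. By (6) and Bayes' rule,
$$
\frac{p(y\mid\hat z)\,p(\hat z\mid\tilde\theta)}{q(\hat z)}=p(y\mid\tilde\theta).
$$
Replacing $\tilde\theta$ by $\hat\theta$ on the left changes it by a bounded factor, because for $n\ge4$
$$
\log\frac{p(\hat z\mid\hat\theta)}{p(\hat z\mid\tilde\theta)}=\frac{\|\hat z-\mu_\alpha\iota-X_k\mu_\beta\|^2}{2b}-\frac n2\log\frac a{a-1}\in[-2,1].
$$
Evaluating the densities of $\alpha$, $\beta$ and $\sigma^2$ gives, up to the constant in the improper prior,
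$$
\frac{q(\hat\theta)}{p(\hat\theta)}=\Big(\frac n{2\pi\xi}\Big)^{1/2}\cdot\Big(\frac{(n+1)\hat\sigma^2}{\xi}\Big)^{p_k/2}\exp\Big\{\frac{\|X_k\mu_\beta\|^2}{2n\hat\sigma^2}\Big\}\cdot\frac{(a-1)^ae^{1-a}}{\Gamma(a)} .
$$
By Stirling's formula, the last factor is asymptotic to $(a/2\pi)^{1/2}$. The logarithm of the product is therefore $\frac{d_k}2\log n+O_p(1)$, with $d_k=p_k+2$. If $\sigma^2$ is fixed, then $\hat\theta=\tilde\theta$, the last factor is absent, and the same expansion holds with $d_k=p_k+1$.

In both cases (S1) holds with $\tilde\theta$ in place of $\hat\theta_k$. By Sec. S1.2, Lemma 1 applies at $\tilde\theta$, and the argument following (S1) is unchanged. ∎
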